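\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\T{{\rm T}}
\def\A{{\bf A}}
\def\N{{\cal N}}
\def\inp{{\rm in}}
\def\out{{\rm out}}

\begin{document}
\title{Nearly Tight Iteration Bounds for Narrow-Neighborhood Arc-Search without a Corrector in Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ${\cal O}(nL)$ algorithm of Yang and Yamashita alternates steps along an ellipse with Newton correctors. We show that no choice of step lengths can replace the correctors if the iterates must stay in the 2-norm neighborhood. Without correctors, reducing the duality gap by the factor $\exp(-L)$ from a feasible central point can require $n^{2/3-o(1)}L^{4/3}$ steps for $1\le L\le n$. It can also require $n^{1/2}L^{3/2}/{\rm polylog}(nL)$ steps for $1\le L\le\exp(n^c)$, where $c>0$ is a constant. For feasible centered starts, a constant step length achieves ${\cal O}(n^{2/3}L^{4/3}+n^{1/2}L^{3/2})$, so all four exponents are exact.
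\end{abstract}

{\bf Keywords:} lower bound, arc-search, interior-point method, linear programming.

\section{Introduction}

Many of the polynomial algorithms that followed Karmarkar's work \cite{kar} combine a direction that reduces the duality gap with one that restores centrality. The predictor-corrector method of Mizuno, Todd, and Ye \cite{mty} is the standard example. With $n$ variables, it reduces the gap by the factor $\exp(-L)$ in ${\cal O}(\sqrt nL)$ iterations. Monteiro, Adler, and Resende \cite{mar} showed that polynomiality does not require centering. Their method follows a Taylor polynomial of the weighted path through the current point. Its bound is ${\cal O}(nL^2)$ for order one and ${\cal O}(n^{3/4}L^{3/2})$ for order two.

Yang \cite{y13} proposed searching along ellipses. Yang and Yamashita \cite{yy} fitted an ellipse to the weighted path through the current point, followed each step by a corrector, and proved the bound ${\cal O}(nL)$ even for infeasible starts. The corrector needs its own matrix factorization and does not reduce the gap. Since the ellipse is already accurate to second order, it is natural to ask whether the corrector can be omitted. There is a reason to hope so: the leading centrality error of the ellipse changes sign along the path, and well-chosen step lengths might make the errors cancel.

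The lower bounds known to us do not decide this question. Todd and Ye \cite{ty} showed that long-step methods can need $\Omega(n^{1/3})$ iterations. The examples of Deza, Nematollahi, and Terlaky \cite{dnt} and of Allamigeon et al. \cite{abgj} force many iterations through the shape of the central path. Such obstructions also apply to methods with correctors, so they cannot exceed the order $\sqrt nL$.

In this paper, we determine the cost of omitting the corrector for feasible starts and the 2-norm neighborhood used in \cite{yy}. For $L\ge1$ bounded by a polynomial in $n$, the worst-case number of steps under the \emph{best possible} step lengths is
\[
n^{2/3}L^{4/3}+n^{1/2}L^{3/2}
\]
up to a factor $n^{o(1)}$. The main result is the lower bound, which holds even if all step lengths are optimized jointly with full knowledge of the problem. Thus the bound ${\cal O}(nL)$ survives for $L\le n$ and fails for $L=n^{1+\delta}$ with any fixed $\delta>0$. The bound ${\cal O}(\sqrt nL)$ fails already for $L=1$. Since feasible starts are a special case of the setting of \cite{yy}, the negative conclusions apply there too.

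Our example uses several earlier ideas: repeated constraints \cite{dnt}, exponentially many turns from few variables \cite{abgj}, a hyperbolic version of the folding constructions of Ben-Tal and Nemirovski \cite{bn} and Kaibel and Pashkovich \cite{kp}, and Minty's coordinates $x\pm s$ \cite{minty}. Most of its variables imitate the $\sqrt\mu$ behavior of degenerate complementarity problems \cite{mw}. The new ingredients are a way to preserve this behavior throughout the neighborhood, and a combination of centrality errors whose sign the step lengths cannot change.

Section 2 fixes the notation. Section 3 states the algorithm and proves the upper bound. Section 4 constructs the example, Section 5 proves the lower bounds, and Section 6 concludes.

\section{Problem Descriptions}

We consider the pair
\[
\min\{{\bf c}^\T x:\A x={\bf b},\ x\ge0\},\qquad
\max\{{\bf b}^\T y:\A^\T y+s={\bf c},\ s\ge0\},
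\]
with real data, $x,s\in\R^n$, and $\A$ of full row rank. Products, quotients, and logarithms of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We assume that a strictly feasible point exists. Then $(x,y,s)\mapsto x\circ s$ is a diffeomorphism from the strictly feasible points onto the positive orthant \cite{kmny}. Put
\[
\mu=\frac{x^\T s}{n},\qquad w=\frac{x\circ s}{\mu},\qquad
\N(\theta)=\{(x,s)>0:\|w-e\|\le\theta\}.
\]
We call the $w_i$ \emph{weights}. The goal is to reach $\mu\le\exp(-L)\mu_0$, where $L\ge1$. Thus $L$ measures accuracy, not input length. For feasible starts, the parameter called $L$ in \cite{yy} exceeds ours by $\ln n$.

At a feasible point, the derivatives used in \cite{yy} are the unique $\dot x,\ddot x\in\ker\A$ and $\dot s,\ddot s\in{\rm range}\,\A^\T$ with
\[
s\circ\dot x+x\circ\dot s=x\circ s,\qquad
s\circ\ddot x+x\circ\ddot s=-2\dot x\circ\dot s.
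\]
In terms of $u=\dot x/x$, $v=\dot s/s$, $\hat u=\ddot x/x$, and $\hat v=\ddot s/s$, these equations read
\begin{equation}\label{uv}
u+v=e,\qquad \hat u+\hat v=-2u\circ v.
\end{equation}
A \emph{corrector} is the full Newton step toward $x\circ s=\mu e$. It preserves feasibility and $\mu$.

\section{Arc-search algorithm without corrector}

The following is the algorithm of \cite{yy} for a feasible start, with the corrector deleted and the step length left free.

\begin{algorithm}\label{alg}
Start at a strictly feasible point. While $\mu>\exp(-L)\mu_0$, repeat:
\begin{itemize}
\item[] Step 1: Compute $(\dot x,\dot s)$ and $(\ddot x,\ddot s)$.
\item[] Step 2: Choose any $\alpha\in(0,\pi/2)$. Put $\sigma=\sin\alpha$ and $\kappa=1-\cos\alpha$.
\item[] Step 3: Move to $(x^+,s^+)=(x,s)-\sigma(\dot x,\dot s)+\kappa(\ddot x,\ddot s)$.
\end{itemize}
A run is \emph{admissible} if all its iterates lie in $\N(1)$.
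\end{algorithm}

The set $\N(1)$ contains every neighborhood used in \cite{yy}. Admissibility places no condition on the interior of an arc. Note that $\sigma^2/2\le\kappa\le\sigma^2$.

\begin{lemma}\label{step}
We have $\mu^+=(1-\sigma)\mu$ and $w^+=w\circ(e+E)$, where
\begin{equation}\label{E}
E=\frac{(\hat u\circ\hat v-u\circ v)\kappa^2-(\hat u\circ v+u\circ\hat v)\sigma\kappa}{1-\sigma}.
\end{equation}
Moreover, $\sum w_i(u_i^2+v_i^2)=\sum w_i$ and $\sum w_i(\hat u_i^2+\hat v_i^2)=4\sum w_iu_i^2v_i^2$.
\end{lemma}
\begin{proof}
As in \cite{yy}, expand $(e-\sigma u+\kappa\hat u)\circ(e-\sigma v+\kappa\hat v)$ using (\ref{uv}) and $\sigma^2-2\kappa=-\kappa^2$. The result is $(1-\sigma)(e+E)$. The orthogonality of $\ker\A$ and ${\rm range}\,\A^\T$ gives $w^\T E=0$. Together with (\ref{uv}), it also gives the last two identities.
\end{proof}

\begin{theorem}\label{upper}
Fix $0<\theta\le1/(2+\sqrt2)$. From a feasible point in $\N(\theta)$, Algorithm \ref{alg} with a suitable constant step keeps its iterates in $\N(2\theta)$ and stops after ${\cal O}(n^{2/3}L^{4/3}+n^{1/2}L^{3/2})$ steps.
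\end{theorem}
\begin{proof}
Use $\ell=\ln(x\circ s)$ as coordinates, in the region where all weights lie in $[1/4,4]$. Let $X={\rm diag}(x)$ and $S={\rm diag}(s)$. Let $\Pi$ project onto $X^{-1}\ker\A$ along $S^{-1}{\rm range}\,\A^\T$. These spaces are orthogonal in the inner product weighted by $w$, so $\|\Pi\|={\cal O}(1)$. We have $dx/x=\Pi\,d\ell$ and $ds/s=(I-\Pi)d\ell$. Differentiating the two conditions that define $\Pi$ gives
\[
d\Pi=\Pi\,{\rm diag}(ds/s)(I-\Pi)-(I-\Pi)\,{\rm diag}(dx/x)\,\Pi.
\]
Hence the first two derivatives of $\Pi$ are bounded multilinear maps. Since $u=\Pi e$, the vector $G=u\circ v$ and its first two derivatives are ${\cal O}(n)$. The derivative of $u$ in the direction $e$ is $u+\hat u-u\circ u$, and similarly for $v$. Therefore
\[
\partial_eG=\hat u\circ v+u\circ\hat v+G.
\]

Let $h=\sigma\sqrt n$ be small. By Lemma \ref{step}, the new point is positive, $\|E\|={\cal O}(h^3)$, and $\ell^+=\ell-\sigma e+{\cal O}(h^2)$. So $G^+=G-\sigma\partial_eG+{\cal O}(nh^2)$, and (\ref{E}) gives
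\begin{align*}
\ln w^+-\ln w&=-\tfrac12\sigma^3(\partial_eG-G)+{\cal O}(h^4)\\
&=\tfrac12\sigma^2(G^+-G)+\tfrac12\sigma^3G+{\cal O}(h^4).
\end{align*}
For constant $\sigma$, the first term telescopes. Thus, for $k\le\lceil L/\sigma\rceil$ and as long as the earlier iterates lie in $\N(2\theta)$,
\[
\|\ln w^k-\ln w^0\|={\cal O}(\sigma^2nL+\sigma^3n^2L).
\]
Take $\sigma=c_\theta/(n^{2/3}L^{1/3}+\sqrt{nL})$ with $c_\theta>0$ small. Then $\|w^k-w^0\|\le\theta$, and the claim follows by induction.
\end{proof}

\section{The example}

A \emph{component} with $k$ pairs $(x_i,s_i)$ is an affine subspace of $\R^{2k}$ of dimension $k+1$, whose points we call solutions, together with two affine functions $\inp$ and $\out$. We require that the difference of any two solutions satisfy
\begin{equation}\label{loss}
(\delta\out)^2-(\delta\inp)^2=4\,\delta x^\T\delta s.
\end{equation}
Inputs and outputs are called \emph{signals}. We use two kinds of components.

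A \emph{cell} of size $k$ is given by
\[
x_1=\dots=x_k,\qquad \inp=\frac{e^\T(x-s)}{\sqrt k},\qquad \out=\frac{e^\T(x+s)}{\sqrt k}.
\]
It satisfies $\out^2=\inp^2+4x^\T s$, and hence (\ref{loss}).

A \emph{fold} has $d$ pairs and parameters $\beta>0$ and $\lambda>1$. With $\lambda_i=\lambda^{2^{d-i}}$ and auxiliary variables $a_i,b_i$, its equations are $b_0=\beta$ and, for $1\le i\le d$,
\[
a_{i-1}=\frac{b_i}{\lambda_i}+x_i,\qquad
b_{i-1}=\frac{b_i}{\lambda_i}+s_i,\qquad
\lambda_ia_i=\frac{b_i}{\lambda_i}+x_i+s_i.
\]
We set $\inp=a_d+b_d$ and $\out=a_d-b_d$. The solutions are freely parametrized by $a_0,b_1,\dots,b_d$, and these parameters are determined by $(x,s)$. The displayed equations imply $a_{i-1}b_{i-1}=a_ib_i+x_is_i$. Summing this identity for a difference of solutions, which has $b_0=0$, gives (\ref{loss}).

Let $\Gamma=\{2\beta\lambda^j:j\mbox{ odd},\ |j|<2^d\}$. The numbers $\beta\lambda^j(\lambda+1/\lambda)$ with $j$ even and $|j|\le2^d$ are the \emph{corners} of the fold.

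\begin{lemma}\label{fold}
A fold has the following properties.
\begin{itemize}
\item[(i)] Every nonnegative solution has $|\out|\le{\rm dist}(\inp,\Gamma)+2\sqrt{x^\T s}$.
\item[(ii)] Every number in $(\min\Gamma,\max\Gamma)$ is the input of a positive solution with output $0$.
\item[(iii)] Let the input of a positive solution $(x,s)$ lie between consecutive corners, at distance at least $R>0$ from both. Then every difference of solutions, written as $(x\circ u,s\circ v)$, satisfies
\[
|\delta\out|\ge|\delta\inp|-2\|(u,v)\|_\infty\,x^\T s/R.
\]
\end{itemize}
\end{lemma}
\begin{proof}
For real $j_0$ with $|j_0|\le2^d$, take $a_0=\beta\lambda^{2j_0}$ and $b_i=\lambda_i\min(a_{i-1},b_{i-1})$. This is a nonnegative solution $(\bar x,\bar s)$ with $\bar x\circ\bar s=0$. It has $a_ib_i=\beta^2\lambda^{2j_0}$ and $a_i/b_i=\lambda^{2j_i}$, where $j_i=|j_{i-1}|-2^{d-i}$. Hence $|j_i|\le2^{d-i}$, and $j_i\equiv\pm j_0\pmod2$ for $i<d$.

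For odd $j_0$ we get $j_d=0$, output $0$, and input $2\beta\lambda^{j_0}$. For even $j_0$ we get $j_d=\pm1$, and the input is a corner. No minimum switches between consecutive even values of $j_0$, so these solutions form a line segment there.

(i) Apply (\ref{loss}) to $(x,s)-(\bar x,\bar s)$ with $j_0$ odd, and use $(x-\bar x)^\T(s-\bar s)\le x^\T s$.

(ii) The choice $a_0=\beta$ and $a_i=b_i=2b_{i-1}/(\lambda_i+1/\lambda_i)$ is a positive solution with output $0$. Take convex combinations of it with the solutions for $j_0=\pm(2^d-1)$.

(iii) Take $(\bar x,\bar s)$ on the segment with the same input as $(x,s)$. Then (\ref{loss}) gives $x^\T\bar s+s^\T\bar x\le x^\T s$. Let $(\tau_x,\tau_s)$ be the displacement along the segment that raises the input by $R$. Since $\tau_x^\T\tau_s=0$, it changes the output by $\pm R$. Both points $(\bar x,\bar s)\pm(\tau_x,\tau_s)$ are nonnegative, so $|\tau_x|\le\bar x$ and $|\tau_s|\le\bar s$. Polarizing (\ref{loss}) gives
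\[
R\,|\pm\delta\out-\delta\inp|=2|(x\circ u)^\T\tau_s+(s\circ v)^\T\tau_x|
\le2\|(u,v)\|_\infty\,x^\T s.\qedhere
\]
\end{proof}

We now connect the components. Given $n$, $L$, and an even integer $g\ge2$, put
\begin{gather*}
d=\lceil2\log_2(nL)\rceil,\quad K=d\lceil\ln n\rceil^2,\quad J=4(g+1)^2+3,\quad B=dJ,\\
P=2d+4KJ(d+1),\quad M=P^{26},\quad H=\lfloor n/(2M)\rfloor-P,\quad \lambda=1+B/\sqrt H.
\end{gather*}
Note that $g^2\le B\le P$. The letter $C$ denotes absolute constants. We assume that $n$ is large and that
\begin{equation}\label{small}
P\le n^{c_0}.
\end{equation}
Here $c_0>0$ is an absolute constant so small that each of the finitely many powers $P^C$ below is $o(H^{1/3})$.

The \emph{network} consists of the following parts.
\begin{itemize}
\item One \emph{large cell} of size $H$, with output $Y$.
\item Two \emph{main folds} with $\beta=1$ and $\beta=\lambda$, with outputs $z_1$ and $z_2$.
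\item $J$ \emph{chains} of $4K$ stages each. A stage is a cell of size one followed by a fold with $\beta=1$. Within a chain, each output equals the next input. The final outputs form a vector $q\in\R^J$.
\end{itemize}
There are $H+P$ pairs in all. Label all but three of the chains by the quadruples
\[
(\nu,\chi,\xi,\omega)\in\{1,2\}\times\{0,2\}\times\{0,\tfrac1g,\dots,1\}\times\{\tfrac12,\tfrac12+\tfrac1g,\dots,\tfrac32\}.
\]
The first cell of a labeled chain is called a \emph{monitor}.

Let $T_0$ be the linear map of $(Y,z_1,z_2)$ that assigns $Y/2$ to each main fold and
\begin{equation}\label{mon}
\frac1{\sqrt\omega}\Bigl(\xi\frac{z_\nu}{B}+\chi\frac{Y}{2\sqrt H}\Bigr)
\end{equation}
to each labeled chain. Then $\|T_0\|^2\le\frac12+2J(B^{-2}+H^{-1})\le1$. Append the rows of $(I-T_0^\T T_0)^{1/2}$ for the three unlabeled chains. The result is an isometry $T:\R^3\to\R^{J+2}$. Choose $U:\R^J\to\R^{J+2}$ with $Ue=0$ that maps $e^\perp$ isometrically onto $({\rm range}\,T)^\perp$. The remaining equations of the network are
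\begin{equation}\label{wire}
\begin{aligned}
\mbox{input of the large cell}&=e^\T q/\sqrt J,\\
\mbox{inputs of the main folds and chains}&=T(Y,z_1,z_2)+Uq.
\end{aligned}
\end{equation}
These $J+3$ inputs are an orthogonal transformation of $(Y,z_1,z_2,q)$.

We have $\lambda^{2^d-4}\ge\exp(nL)$. So for every fold, both $\Gamma$ and the set of corners extend below $n^{-5}\exp(-L/2)$ and above $3$.

The network has a positive solution $(\tilde x,\tilde s)$. To obtain it, give every fold the output $0$, the large cell the output $1$, and every other cell the output $2$. Each cell then has $\out>|\inp|$, and Lemma \ref{fold}(ii) applies to each fold.

Let $V$ be the space of differences of solutions of the network. There is one connecting equation per component, so $\dim V\ge H+P$. Summing (\ref{loss}) shows that $\delta x^\T\delta s=0$ on $V$. By polarization, $\{(\delta s,\delta x):(\delta x,\delta s)\in V\}$ is contained in $V^\perp$, and by dimension it equals $V^\perp$.

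Choose $\A$ of full row rank with kernel $V$, and put ${\bf b}=\A(\tilde x,\tilde s)$ and ${\bf c}=(\tilde s,\tilde x)$. The primal feasible points of this program are the nonnegative solutions $(x,s)$ of the network. Its dual feasible slacks are the same solutions written as $(s,x)$.

\emph{The example is the direct sum of $M$ copies of this program, started at its central point with $\mu_0=n^{-10}$.} It has at most $n$ variables.

\section{Lower bounds}

Consider an admissible run on the example. For now we allow correctors between the steps, provided that the points before and after them lie in $\N(1)$.

Central points and Newton directions are unique. They therefore respect the exchange of primal and dual, the permutations of the copies, and the permutations of the pairs in the large cell. So each iterate is described by one positive solution $(x,s)$ of the network, in which all pairs of the large cell are equal. From now on, $w,u,v,\hat u,\hat v$ refer to this solution. Each weight occurs $2M$ times in the program. Admissibility and Lemma \ref{step} thus give
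\begin{equation}\label{pin}
|w_i-1|\le P^{-13},\quad \sum w_i=H+P,\quad \|(u,v)\|\le2\sqrt H,\quad \|(\hat u,\hat v)\|={\cal O}(H).
\end{equation}

The estimates below concern points from which a step is taken, so $\exp(-L)\mu_0\le\mu\le\mu_0$. For a signal $f$, let $f'$ and $f''$ be the values of its linear part at $(\dot x,\dot s)$ and $(\ddot x,\ddot s)$. Unless stated otherwise, \emph{all variables, signals, and derivatives are divided by the current $\sqrt\mu$}, so that $x_is_i=w_i$.

\begin{lemma}\label{quiet}
In the last $K$ stages of each chain, every signal $f$ has $f={\cal O}(\sqrt d)$ and $f',f''={\cal O}(P^2)$. In these stages, the entries of $u,v,\hat u,\hat v$ are ${\cal O}(P^2)$.
\end{lemma}
\begin{proof}
We first bound the signals, working in the original units. By Lemma \ref{fold}(i), every component has $|\out|\le|\inp|+C\sqrt{H\mu}$. These additive terms total at most $n^{-3}$ along a chain. Let $X$ be the largest absolute input of a chain.

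Suppose that $X\ge2$. Since $2/\lambda\in\Gamma$, the chain attaining $X$ has $|\out|\le X-1$, so its value of $\out^2-\inp^2$ is at most $-X$. All inputs in (\ref{wire}) are ${\cal O}(\sqrt JX)$. The other chains, the main folds, and the large cell therefore contribute at most $CJ^{3/2}n^{-3}X<X$ to the sum of $\out^2-\inp^2$. This contradicts the orthogonality of (\ref{wire}).

Hence $X<2$, and all folds in the chains have inputs in $(0,3)$. For such inputs, Lemma \ref{fold}(i) gives
\begin{equation}\label{shrink}
|\out|\le(\lambda^2-1)\inp+C\sqrt{d\mu}.
\end{equation}
After $k$ stages, the signal is thus at most $2^{-k}X+C\sqrt{d\mu}$ in absolute value. Also, (\ref{wire}) gives $X\le C(\|q\|+\sqrt{H\mu})$. Together these imply $X\le C\sqrt{H\mu}$. In normalized units, all signals after stage $K$ are therefore ${\cal O}(\sqrt d)$. Each cell after stage $K$ has $|\inp|/\out\le1-1/(Cd)$, and the $K$th power of this bound is below $n^{-3}$.

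Next, any component or string of consecutive components satisfies $(\out')^2-(\inp')^2=4\sum w_iu_iv_i$. Consequently
\begin{align}
|\out'|&\le|\inp'|+2\textstyle\sum|u_i+v_i|,\label{pass}\\
\textstyle\sum w_i(u_i^2+v_i^2)&\le\textstyle\sum w_i(u_i+v_i)^2+\frac12(\inp')^2.\label{energy}
\end{align}
For a cell of size one, $\out\cdot\out'-\inp\cdot\inp'=2w(u+v)$ and $\out\ge2\sqrt w$. So for such a cell, (\ref{pass}) holds with $|\inp'|$ multiplied by $|\inp|/\out$. The same statements hold for second derivatives, with $\hat u,\hat v$ in place of $u,v$.

By (\ref{pin}), the input of stage $K+1$ has derivative ${\cal O}(\sqrt{dH})$. The next $K$ cells reduce this contribution by the factor $n^{-3}$, and the additive terms in (\ref{pass}) total at most $2P$. So after stage $2K$, the first derivatives of the signals are ${\cal O}(P)$. By (\ref{energy}), these stages have $\sum(u_i^2+v_i^2)={\cal O}(P^2)$, and hence $\sum|\hat u_i+\hat v_i|={\cal O}(P^2)$.

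The input of stage $2K+1$ has second derivative ${\cal O}(\sqrt dH)$. The same argument shows that second derivatives are ${\cal O}(P^2)$ after stage $3K$. The second-order version of (\ref{energy}) then bounds $\hat u$ and $\hat v$.
\end{proof}

The large cell is thus shielded from the fast motion in the rest of the network. As a result, every step raises its weight.

\begin{lemma}\label{cube}
We have $Y=2\sqrt H(1+{\cal O}(P^C/H))$, $Y'=(1+o(1))\sqrt H$, and $Y''={\cal O}(\sqrt H)$. Every sequence of consecutive steps with no corrector between them satisfies
\[
\sum\sigma_k^3\le CP/H.
\]
\end{lemma}
\begin{proof}
Consider one pair of the large cell. By (\ref{pin}), its weight satisfies $|w-1|\le P/H$ at every iterate. By Lemma \ref{quiet} and (\ref{wire}), the numbers $x-s$, $xu-sv$, and $x\hat u-s\hat v$ are ${\cal O}(P^3/\sqrt H)$. With (\ref{uv}), this gives
\[
x,s=1+o(1),\qquad u,v=\tfrac12+o(1),\qquad \hat u,\hat v=-\tfrac14+o(1).
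\]
The claims on $Y$ follow from $Y^2=\inp^2+4Hw$ and $Y=\sqrt H(x+s)$. Since $\kappa\le\sigma$, formula (\ref{E}) gives, for every step length,
\[
E=\frac{\kappa}{1-\sigma}\Bigl[(\tfrac14+o(1))\sigma-(\tfrac3{16}+o(1))\kappa\Bigr]\ge\frac{\sigma^3}{40}.
\]
Over the whole sequence, the weight can rise by at most $2P/H$.
\end{proof}

Lemma \ref{cube} will give the term $n^{1/2}L^{3/2}$. For the other term we use the monitors. In Lemmas \ref{fast}, \ref{ideal}, and \ref{quartic}, we assume that the run has \emph{no correctors} and that $g\ge10$. Put $\zeta_\nu=z_\nu/B$.

\begin{lemma}\label{fast}
We have $\|Uq\|={\cal O}(P^C/H)$ and $\|Uq'\|,\|Uq''\|={\cal O}(P^C)$. Moreover,
\[
|\zeta_\nu|\le3,\qquad|\zeta_\nu'|\le\sqrt H,\qquad\zeta_\nu''={\cal O}(H),\qquad
\max_\nu|\zeta_\nu'|\ge\frac{\sqrt H}{3B}.
\]
\end{lemma}
\begin{proof}
The bounds on $Uq'$ and $Uq''$ follow from Lemma \ref{quiet}. The same lemma gives $E_i={\cal O}(P^4\sigma^3)$ in the last $K$ stages. By Lemma \ref{cube}, the weights there remain $1+{\cal O}(P^5/H)$ throughout the run.

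Compare these stages in two chains, with weights $w$ and $\tilde w$. Two positive pairs satisfy $\delta x_i\,\delta s_i\le(\sqrt{w_i}-\sqrt{\tilde w_i})^2$. By (\ref{loss}), a fold therefore increases the absolute difference of the signals by at most ${\cal O}(P^C/H)$. A cell has $\out=\sqrt{\inp^2+4w}$, so it multiplies the difference by at most $1-1/(Cd)$ and adds ${\cal O}(P^C/H)$. Hence any two entries of $q$ differ by ${\cal O}(P^C/H)$. Since $Ue=0$, this bounds $Uq$.

The inputs of the main folds are thus $Y/2+o(1)=(1+o(1))\sqrt H$. Their first derivatives are $(\frac12+o(1))\sqrt H$, and their second derivatives are ${\cal O}(\sqrt H)$. The three upper bounds on $\zeta_\nu$ follow from (\ref{shrink}), (\ref{pass}), and (\ref{pin}).

Near $Y/2$, the corners of the two main folds alternate with spacing $(1+o(1))B$. So one of the two inputs is at distance at least $B/3$ from all corners of its own fold. For this fold, Lemma \ref{fold}(iii) gives
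\[
|z_\nu'|\ge(\tfrac12-o(1))\sqrt H-24d\sqrt H/B\ge\sqrt H/3.\qedhere
\]
\end{proof}

For a given step and a given $\nu$, put
\[
h=\sigma\sqrt H,\qquad p=-\sigma\zeta_\nu',\qquad \Delta=p+\tfrac12\sigma^2\zeta_\nu'',\qquad D=p^2-\Delta^2.
\]
For $\chi\in\{0,2\}$, define
\begin{equation}\label{phi}
\phi(\xi,W)=W\Bigl(1+\frac{\xi^2D}{Q}+\frac{\xi^3Z\Delta p^2}{Q^2}+\frac{\xi^4Wp^4}{Q^3}\Bigr),
\end{equation}
where $Z=\chi+\xi\zeta_\nu$ and $Q=Z^2+4W$. The next lemma shows that all monitors with the same $\nu$ and $\chi$ approximately follow this one map.

\begin{lemma}\label{ideal}
Every step has $h^4={\cal O}(P^{-9})$. If $w$ is the weight of the monitor $(\nu,\chi,\xi,\omega)$ and $W=\omega w$, then
\[
W^+=\phi(\xi,W)+{\cal O}(P^CH\sigma^3).
\]
\end{lemma}
\begin{proof}
Multiply the pair $(x,s)$ of the monitor by $\sqrt\omega$, so that $xs=W$, and let $f=x-s$. By (\ref{mon}) and Lemmas \ref{cube} and \ref{fast},
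\[
f=Z+{\cal O}(P^C/H),\qquad f'=\xi\zeta_\nu'+{\cal O}(P^C),\qquad f''=\xi\zeta_\nu''+{\cal O}(P^C).
\]
Solving (\ref{uv}) gives
\[
u=\frac{f'+s}{x+s},\quad v=\frac{x-f'}{x+s},\quad
\hat u=\frac{f''-2uvs}{x+s},\quad \hat v=\frac{-f''-2uvx}{x+s}.
\]
Define $x_*,s_*>0$ by $x_*-s_*=Z$ and $x_*s_*=W$, and put
\[
u_*=-v_*=\frac{\xi\zeta_\nu'}{\sqrt Q},\qquad
\hat u_*=\frac{\xi\zeta_\nu''+2u_*^2s_*}{\sqrt Q},\qquad
\hat v_*=\frac{-\xi\zeta_\nu''+2u_*^2x_*}{\sqrt Q}.
\]
Then $u,v$ are ${\cal O}(\sqrt H)$ and differ from $u_*,v_*$ by ${\cal O}(P^C)$. Likewise, $\hat u,\hat v$ are ${\cal O}(H)$ and differ from $\hat u_*,\hat v_*$ by ${\cal O}(P^C\sqrt H)$. Lemma \ref{cube} gives $\sigma=o(1)$, so substitution in (\ref{E}) yields
\begin{equation}\label{err}
E=E_*+{\cal O}\bigl(P^CH^{-1/2}(h^3+h^5)\bigr),
\end{equation}
where $E_*=\frac14\sigma^4\hat u_*\hat v_*-\frac12\sigma^3(\hat u_*v_*+u_*\hat v_*)$. Since $u_*+v_*=0$ and $\hat u_*+\hat v_*=2u_*^2$,
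\begin{align*}
1+E_*&=(1-\sigma u_*+\tfrac12\sigma^2\hat u_*)(1-\sigma v_*+\tfrac12\sigma^2\hat v_*)\\
&=\Bigl(1+\frac{\xi\Delta}{Q^{1/2}}+\frac{\xi^2p^2s_*}{Q^{3/2}}\Bigr)
\Bigl(1-\frac{\xi\Delta}{Q^{1/2}}+\frac{\xi^2p^2x_*}{Q^{3/2}}\Bigr)=\frac{\phi(\xi,W)}{W}.
\end{align*}

It remains to bound $h$. Choose $\nu$ with $|p|\ge h/(3B)$. Take $\chi=2$ and $\xi=1/2$, so that $1/2\le Z\le7/2$. Since $W=(Q-Z^2)/4$, the quantity $QE_*$ is a quadratic polynomial in $1/Q$ with leading coefficient $-\xi^4Z^2p^4/4$. The monitors with $\omega=\frac12,1,\frac32$ evaluate this polynomial at three uniformly separated points. Each of them has $E={\cal O}(P^{-13})$ by (\ref{pin}). Therefore
\[
\frac{h^4}{81B^4}\le p^4\le CP^{-13}+P^CH^{-1/2}(h^3+h^5).
\]
If $h\ge1$, the last term is at most $2P^C\sigma h^4=o(h^4/B^4)$ by Lemma \ref{cube}, which is impossible. So $h<1$, the last term is ${\cal O}(P^{-13})$, and $h^4={\cal O}(P^{-9})$. The error in (\ref{err}) is now ${\cal O}(P^CH\sigma^3)$.
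\end{proof}

Admissibility constrains the composition of the maps (\ref{phi}) only at finitely many points. The next lemma turns this into a bound on its derivatives. Let $\|f\|_j$ be the largest supremum of the absolute partial derivatives of $f$ of order at most $j$. On rectangles with side lengths in $[1/2,1]$, we have the interpolation inequality
\begin{equation}\label{interp}
\|f\|_j\le C_m\|f\|_i^{(m-j)/(m-i)}\|f\|_m^{(j-i)/(m-i)}\qquad(i\le j\le m,\ i<m).
\end{equation}
See \cite[Appendix A]{hor}, which also contains composition estimates of the kind used below.

\begin{lemma}\label{rigid}
Fix $m\ge5$. Let the even integer $g$ be sufficiently large in terms of $m$, let $\eta=g^{-6}$, and let $N^2\le g^m$. Let $\phi_0,\dots,\phi_{N-1}$ be smooth functions of $(\xi,W)\in[0,1]\times[\frac12,\frac32]$ with $\|\phi_k-W\|_m\le\eta$. Suppose that for each point $(\xi,\omega)$ of the grid of mesh $1/g$ with $\frac12<\omega<\frac32$, there are $W_0,\dots,W_N$ with
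\[
|W_k-\omega|\le\eta,\qquad\sum_k|W_{k+1}-\phi_k(\xi,W_k)|\le\eta.
\]
Then the recursion $F_0=1$, $F_{k+1}(\xi)=\phi_k(\xi,F_k(\xi))$ is well defined on $[0,1]$, and $\|F_N-1\|_4\le1/g$.
\end{lemma}
\begin{proof}
Write the composition, in the variable $W$, of a block of consecutive maps as $W+f(\xi,W)$. Let $\Omega_l=[0,1]\times[\frac12+\frac lg,\frac32-\frac lg]$. We prove by induction on $l\le\lceil\log_2N\rceil$ that every block of length at most $2^l$ is defined on $\Omega_l$ and satisfies there
\[
\|f\|_m\le3^l\eta,\qquad\|f\|_4\le1/g.
\]
In this range, $l/g\le1/4$ and $3^l\le4N^2\le4g^m$. The case $l=0$ follows from the hypothesis.

Split a block of length at most $2^{l+1}$ into two blocks of length at most $2^l$. Then $f=f_1+f_2(\xi,W+f_1)$ is defined on $\Omega_{l+1}$, and $\|f\|_1\le3/g$. A derivative of $f$ of order $j\le m$ is the sum of the corresponding derivatives of $f_1$ and $f_2$ and a bounded number of products. Each product has at least two factors. The factors are derivatives of $f_1$ or $f_2$, of orders $j_i\ge1$ with $\sum(j_i-1)=j-1$. By (\ref{interp}) with lower index $1$, each product is at most $C_mg^{-1}\max(\|f_1\|_m,\|f_2\|_m)$. Hence
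\[
\|f\|_m\le(2+C_m/g)3^l\eta\le3^{l+1}\eta\le4g^m\eta.
\]

Let the block consist of $\phi_a,\dots,\phi_{b-1}$. Take a grid point whose $\omega$ lies strictly inside the range of $\Omega_{l+1}$. All sub-blocks are $2$-Lipschitz in $W$ on $\Omega_{l+1}$. By telescoping, the block therefore maps $W_a$ to within $2\eta$ of $W_b$. So $|f(\xi,W_a)|\le4\eta$.

The nodes $W_a$ lie within $\eta$ of the grid. Apply Lagrange interpolation at the $m$ nearest nodes, first in $W$ on each grid line and then in $\xi$. This gives $\|f\|_0\le C_m(\eta+g^{-m}\|f\|_m)\le5C_m\eta$. By (\ref{interp}) with lower index $0$, we obtain $\|f\|_4\le C_m'g^4\eta\le1/g$. This completes the induction.
\end{proof}

We can now eliminate the errors whose sign depends on the step lengths.

\begin{lemma}\label{quartic}
Fix $m\ge5$, and let $g$ be sufficiently large in terms of $m$. There is an absolute constant $C_1$ such that any $N\le g^{m/2}$ consecutive steps with $H\sum\sigma_k^3\le P^{-C_1}$ satisfy $\sum h_k^4\le CB^4$.
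\end{lemma}
\begin{proof}
Fix $\nu$ and $\chi$. Let $\phi_k$ be the map (\ref{phi}) of the $k$th step. Since $|p|\le h$ and $\Delta-p={\cal O}(h^2)$, we have $D={\cal O}(h^3)$. Thus $\|\phi_k-W\|_m\le C_mh_k^3\le g^{-6}$. For large $C_1$, the monitors supply the sequences required in Lemma \ref{rigid}, by (\ref{pin}) and Lemma \ref{ideal}. Hence the Taylor coefficients of $\ln F_N$ at $\xi=0$ up to order four are ${\cal O}(1)$.

We compute these coefficients. Put $\rho=1/(\chi^2+4)$ and $S_k=\sum_{i<k}D_i$. By induction, $F_k=1+\rho S_k\xi^2+{\cal O}(\xi^3)$ as $\xi\to0$. Let $\zeta$ be the value of $\zeta_\nu$ at step $k$. At $W=F_k$,
\begin{align*}
1/Q&=\rho-2\chi\zeta\rho^2\xi+\bigl[(3\rho^2-16\rho^3)\zeta^2-4\rho^3S_k\bigr]\xi^2+\cdots,\\
Z/Q^2&=\chi\rho^2-(3\rho^2-16\rho^3)\zeta\xi+\cdots.
\end{align*}
The coefficient of $\xi^4$ in $\ln(F_{k+1}/F_k)$ is therefore
\[
(3\rho^2-16\rho^3)t_k-4\rho^3S_kD_k+\rho^3p_k^4-\tfrac12\rho^2D_k^2,
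\]
where $t_k=\zeta^2D_k-\zeta\Delta_kp_k^2$. Sum over $k$ and use $2\sum S_kD_k=S_N^2-\sum D_k^2$. The coefficient of $\xi^4$ in $\ln F_N$ is
\[
\rho^2\Bigl[3\sum t_k-\tfrac12\sum D_k^2\Bigr]
+\rho^3\Bigl[\sum p_k^4-16\sum t_k-2S_N^2+2\sum D_k^2\Bigr].
\]
The brackets do not depend on $\chi$, and the expression is ${\cal O}(1)$ for both $\rho=1/4$ and $\rho=1/8$. So each bracket is ${\cal O}(1)$. The coefficient of $\xi^2$ shows that $S_N={\cal O}(1)$. Eliminating $\sum t_k$, we get
\[
\sum\bigl(p_k^4-\tfrac23D_k^2\bigr)={\cal O}(1).
\]
Add these relations for $\nu=1,2$. By Lemma \ref{fast},
\[
\frac1{81B^4}\sum h_k^4\le C+C\sum h_k^6.
\]
Lemma \ref{ideal} gives $h_k^2={\cal O}(P^{-9/2})=o(B^{-4})$, so the last sum is absorbed by the left side.
\end{proof}

The main theorem follows from Lemmas \ref{cube} and \ref{quartic}.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. In each case below, there is a linear program with at most $n$ variables and a feasible starting point on its central path for which the stated bound holds, whatever the step lengths.
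\begin{itemize}
\item[(i)] Let $n$ be sufficiently large and $1\le L\le\exp(n^c)$. Every admissible run of Algorithm \ref{alg}, with at most $r\ge0$ correctors inserted anywhere, takes at least
\[
\frac{n^{1/2}L^{3/2}}{\sqrt{r+1}\,(\ln(nL))^C}
\]
steps.
\item[(ii)] Let $\delta>0$, let $n$ be sufficiently large in terms of $\delta$, and let $1\le L\le n$. Every admissible run of Algorithm \ref{alg} without correctors takes at least $n^{2/3-\delta}L^{4/3}$ steps.
\end{itemize}
\end{theorem}
\begin{proof}
Let the run have $N$ steps. By Lemma \ref{cube}, each $\sigma_k$ is at most $(CP/H)^{1/3}=o(1)$. Since $\prod(1-\sigma_k)\le\exp(-L)$, we get $\sum\sigma_k\ge L/2$. Also, $H\ge n/P^{27}$.

(i) Take $g=2$. Then $P={\cal O}(\ln^4(nL))$, and (\ref{small}) holds with $c=c_0/5$. H\"older's inequality and Lemma \ref{cube} give
\[
(L/2)^3\le N^2\sum\sigma_k^3\le CN^2(r+1)P/H,
\]
which proves the claim.

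(ii) Take $g=2\lceil n^\tau\rceil$ with a small fixed $\tau>0$. Then $P\le n^{3\tau}$, and (\ref{small}) holds. We may assume $N\le n^2$, since otherwise the claim is true. Thus $N\le g^{m/2}$ for $m=\lceil4/\tau\rceil$.

Let $R=\lceil P^{C_1+2}\rceil$. Each $\sigma_k$ is at most $1/(4R)$. So the run contains $R$ disjoint blocks of consecutive steps, each with $L/(4R)\le\sum\sigma_k\le L/(2R)$. By Lemma \ref{cube}, one of these blocks has $H\sum\sigma_k^3\le CP/R\le P^{-C_1}$. On this block, H\"older's inequality and Lemma \ref{quartic} give
\[
\Bigl(\frac{\sqrt HL}{4R}\Bigr)^4\le\Bigl(\sum h_k\Bigr)^4\le N^3\sum h_k^4\le CN^3B^4.
\]
Hence $N\ge n^{2/3}L^{4/3}/P^{C_2}$ with an absolute constant $C_2$. It suffices to choose $\tau\le\delta/(3C_2)$.
\end{proof}

\begin{remark}
For $n\le L\le\exp(n^c)$, part (i) shows that an ${\cal O}(nL)$ bound requires $r+1\ge L/(n\,{\rm polylog}(nL))$. For feasible starts in $\N(\theta)$, this is sharp up to the logarithms. Indeed, the proof of \cite[Theorem 3.1]{yy} shows that a corrector maps $\N(2\theta)$ into $\N(\theta)$ when $\theta\le1/(2+\sqrt2)$. Apply Theorem \ref{upper} repeatedly with $n$ in place of $L$, and correct after each application. This takes ${\cal O}(nL)$ steps and $\lceil L/n\rceil$ correctors.
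\end{remark}

\section{Conclusions}

For feasible centered starts and the 2-norm neighborhood, we determined the worst-case exponents of elliptic arc-search without a corrector. When $L$ is polynomial in $n$, the best step lengths improve on the bound for a constant step by at most a factor $n^{o(1)}$ in the worst case. In particular, the ${\cal O}(nL)$ theorem of \cite{yy} does not extend to the predictor alone in this neighborhood.

Our lower bounds do not cover wider neighborhoods. Nor do they cover methods that keep a centering or correction term and save the second factorization in another way, such as \cite{y16,yy26}. We leave open the exact worst case for infeasible starts.

\end{document}
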